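# Multi-Task Learning without Negative Transfer: a Distribution-Free Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Known safeguards against *negative transfer* in multi-task learning (MTL) hold in a limit, within a parametric model, or up to an error term. This article removes all three restrictions. Every MTL classification algorithm can be converted into one whose expected target error *never increases* when tasks or examples are added. This holds for all distributions and all sample sizes, even if the target sample stays fixed while the sources grow. With $n$ target examples kept for validation, (i) the conversion costs $O(\sqrt{(1+d)/n})$ in error relative to any selection of the data described by $d$ nats, and (ii) this is optimal: up to constants, the attainable costs are those that satisfy Kraft's inequality.

For PCA-based MTL, the conversion removes negative transfer on arbitrary data and preserves the optimal large dimensional error on Gaussian mixtures. With $k$ source tasks, the cost is of exact order $\min\{1,\sqrt{k/n}\}$, already in the Gaussian model.

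## 1 Introduction

**From sharing data to sharing it safely.** MTL uses data from source tasks to improve a classifier for a target task. When the sources are less related to the target than the algorithm presumes, they may increase its error instead. This is negative transfer [18]. Since relatedness is unknown, one would like an algorithm to which any dataset can be handed without risk.

**What is known for PCA-based MTL.** Tiomoko, Couillet and Pascal [20] pursue this goal with a multi-task version of supervised principal component analysis (SPCA). They treat the labels as free parameters and optimize them through a random matrix analysis. The resulting method, MTL-SPCA, avoids negative transfer on Gaussian mixtures, for a fixed number of tasks, as the dimension and the sample sizes tend to infinity. Their experiments suggest that its error keeps decreasing as tasks accumulate. We ask whether a competitive algorithm can have this property exactly, on any data.

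**Why validation is not enough.** Suppose a learner holds a classifier and a new task supplies a slightly worse one. A test able to prefer the newcomer when it is better will sometimes prefer it when it is worse, so the expected error rises. To offset this, the learner must hold some accuracy back and release it as tasks arrive.

Two difficulties follow. First, one small reserve must cover unboundedly many additions, in any order, with no new target data. Second, the learner cannot give up a known amount of accuracy. The effect of adding noise to a classifier is proportional to its unknown advantage over chance, which may be tiny or negative.

**A distribution-free answer.** We let each candidate classifier *bid* a lower confidence bound on its advantage. The highest bidder is then diluted with random guesses until its advantage almost equals its bid. The highest bid can only increase when candidates are added. The main work is to show that the reserve covers the remaining discrepancy, however close to chance the candidates are.

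**Article contributions.**

- We convert any MTL algorithm into one whose expected target error is nonincreasing in the size of every task, for all distributions (Theorem 1).
- The main tool is an aggregation rule that satisfies the usual oracle inequality of model selection and is never harmed by an additional candidate (Theorem 2).
- We characterize the attainable costs of such a conversion up to constant factors (Theorem 3).
- For PCA-based MTL, we make the guarantee of [20] exact and distribution-free at no asymptotic loss (Corollary 1). We also determine the cost when the number of tasks grows (Theorem 4) and identify a computational barrier (Proposition 2).

**Supplementary material.** Complete proofs follow the references.

**Notation.** There are $m\ge2$ classes and $P$ is the law of a target example $(x,y)$. Classifiers may be randomized. We write $\epsilon(h)=P(h(x)\ne y)$ for the error of $h$ and $\bar\epsilon=1-1/m$ for that of a uniform guess. The *advantage* of $h$ is $\theta(h)=\bar\epsilon-\epsilon(h)$. The standard Gaussian tail is $\mathcal Q$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

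## 2 Related works

Large dimensional analyses give optimal labels or weights for linear transfer methods [20, 21]. Nguyen and Couillet [15] identify the supervised Bayes risk with the error of MTL-SPCA by a cavity argument. In Gaussian regression, Stein shrinkage towards a source can dominate least squares at finite sample sizes [4]. Beyond such models, the usual safeguard is to validate or aggregate transferred and target-only predictors [12, 13]. This bounds negative transfer by a statistical error term but does not remove it. The lower bounds of [3, 9, 10] concern adaptation to unknown relatedness, which is a different requirement from ours.

The closest work is on monotone learning curves for a single task, a question raised in [7]. Mhammedi [14] obtains monotonicity with high probability, and Pestov [17] constructs a consistent rule that is monotone in expectation. Bousquet, Daniely, Kaplan, Mansour, Moran and Stemmer [2] make any classification algorithm monotone in its sample size $n$, at cost $O(\sqrt{\log n/n})$. We borrow two of their ideas: mixing a classifier with uniform guesses, and symmetrizing it so that it is no worse than chance. Their construction follows a single chain of updates and pays for each update by multiplying the number of target examples by four. In MTL the datasets are only partially ordered, and a new source brings no target example.

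Complexity penalties from Kraft's inequality are classical [1]. Steering the score of a sequential predictor to a prescribed value goes back to Cover [5]. Our lower bounds use standard second moment and hypercube arguments.

## 3 Controlling the error of a classifier: single task preliminaries

**Some accuracy must be held back.** We start from the symmetric binary model used in the experiments of [20].

**Assumption 1 (Gaussian task).** The label $y$ is uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,I_p)$.

Single-task SPCA predicts $\operatorname{sign}(\hat\mu^{\sf T}x)$, where $\hat\mu=\frac1n\sum_iy_ix_i$. The next statement is a form of the classical admissibility of minimum distance rules [6, 8].

**Proposition 1 (SPCA cannot be dominated).** *Let the target satisfy Assumption 1, let independent source data have any fixed law, and let $a>0$. Single-task SPCA is the Bayes rule when $\mu$ is uniform on the sphere $\|\mu\|=a$. A learner whose error is no larger at every point of that sphere makes the same predictions almost surely.*

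So a method that reduces to SPCA without sources, and departs from it with sources, suffers negative transfer on some target. To avoid this it must start from a slightly worse baseline.

**Diluting a classifier.** From now on $P$ is arbitrary unless stated otherwise. For $u\in[-\frac1{m-1},1]$, let $h^{[u]}$ output $h(x)$ with probability $\frac1m+u\bar\epsilon$, and each other label with probability $\frac{1-u}m$. Then

$$\theta(h^{[u]})=u\,\theta(h).\tag{1}$$

We use two data-driven choices of $u$. Both have nonnegative expected advantage, whatever the sign of $\theta=\theta(h)$.

**Lemma 1 (Delivering a prescribed advantage).** *Let $b\ge2/\sqrt q$. From $3q$ target examples one can compute $U\in[-\frac1{m-1},1]$ such that $\rho(\theta,b)\equiv\theta\,\mathbb EU$ satisfies*

$$0\le\rho(\theta,b)\le\min\{b,\ |\theta|,\ 2\sqrt{mq}\,\theta^2\},\qquad b-\rho(\theta,b)\le7\,\mathbb E(b-\hat\theta)_+,$$

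*where $\hat\theta$ is the empirical advantage of $h$ on $q$ examples.*

**Lemma 2 (Extracting a weak advantage).** *Let $1/\sqrt q\le\beta\le1/(4m)$. From $2q$ target examples one can compute $U\in[-\frac1m,\frac1m]$ such that $\psi(\theta,\beta)\equiv\theta\,\mathbb EU$ satisfies*

$$0\le\psi(\theta,\beta)\le\min\{12\beta,\ |\theta|,\ \theta^2/\beta\},\qquad \psi(\theta,\beta)\ge\frac{\theta^2}{48m^2\beta}\quad\text{if }|\theta|\le2m\beta.$$

## 4 From one classifier to multi-task learning without negative transfer

### 4.1 General setting

Task $t=1,2,\dots$ supplies a stream of items. An item may be one example, a whole dataset or a pretrained model. One stream may hold training examples of the target itself.

A *configuration* is a finitely supported sequence $s=(s_1,s_2,\dots)$ of nonnegative integers, and $s\le N$ is meant coordinatewise. An MTL algorithm $A$, run on the first $s_t$ items of each stream $t$, returns a classifier $h_s$. We write $\epsilon_A(s)=\mathbb E\,\epsilon(h_s)$.

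**Assumption 2 (Validation sample).** We hold $n$ i.i.d. examples from $P$, independent of the streams.

For a learner $B$ that uses this sample and the configuration $N$, let $\epsilon_B(n,N)$ be its expected error. We call $B$ *free of negative transfer* if $\epsilon_B(n,N)$ is nonincreasing in $N$ for all $n$, all $P$ and all streams. A *code* is a function $d$ with values in $[0,\infty]$ satisfying Kraft's inequality $\sum_se^{-d(s)}\le1$.

**Theorem 1 (Removing negative transfer).** *There is a constant $C$, depending only on $m$, with the following property. For every algorithm $A$ and every code $d$, there is a learner $B$, using $A$ as a black box, such that for all $P$ and all streams satisfying Assumption 2:*

*(i) $\epsilon_B(n',N')\le\epsilon_B(n,N)$ whenever $n\le n'$ and $N\le N'$;*

*(ii) for all $n\ge1$ and all $N$,*

$$\sqrt{\epsilon_B(n,N)}\ \le\ \min_{s\le N}\left\{\sqrt{\epsilon_A(s)}+C\sqrt{\frac{1+d(s)}n}\right\}.$$

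Part (i) has no error term and includes the case $n'=n$. By part (ii), $B$ is within $3C\sqrt{(1+d(s))/n}$ of $A$ on every available configuration. The cost improves to $O((1+d(s))/n)$ when $\epsilon_A(s)$ is of that order.

**Remark 1 (Arbitrary sources).** Part (i) holds conditionally on the streams. Appended items may therefore be dependent, mislabelled, or chosen by an adversary who knows $P$ but has not seen the validation sample.

**Remark 2 (All tasks at once).** Suppose the tasks supply independent i.i.d. streams. Reserve a fixed set of positions in each stream for validation, and apply the theorem to each task in turn. Then no additional example, from any task, increases the expected error of any task.

### 4.2 Aggregation by bids

Theorem 1 follows from a statement on model selection.

**Theorem 2 (Additional candidates never hurt).** *Let $(h_i)$ be a countable family of classifiers, with $\sum_ie^{-d_i}\le1$. Let $\epsilon(n,I)$ be the expected error of Algorithm 1 when it is given a finite subfamily $I$ and $n$ target examples. For every $P$,*

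$$\epsilon(n',I')\le\epsilon(n,I)\qquad\text{whenever }n\le n'\text{ and }I\subset I',$$

$$\sqrt{\epsilon(n,I)}\le\min_{i\in I}\Big\{\sqrt{\epsilon(h_i)}+C\sqrt{(1+d_i)/n}\Big\},$$

*where $C$ depends only on $m$.*

The algorithm uses a large constant $K=K(m)$, together with $R=100K$ and $\Lambda=(300m^2)^2$.

> **Algorithm 1: Aggregation without negative transfer.**
>
> **Input:** classifiers $h_i$ and code lengths $d_i$ for $i\in I$, and $n$ target examples.
>
> 1. **Symmetrize.** Pair each $h_i$ with $h_i^{[-1/(m-1)]}$ and give both the length $d_i+1$. Keep the notation $I,h_i,d_i$ for the enlarged family.
> 2. **Split.** Let $q$ be the largest of $1,\Lambda,\Lambda^2,\dots$ with $4q\le n$, and form four blocks of $q$ examples. Set $\beta_i=R\sqrt{d_i/q}$ and delete each $i$ with $\beta_i>1/(4m)$. If $n<4$ or no candidate remains, guess uniformly. Otherwise set $\kappa=1-\sum_{i\in I}e^{-d_i}$.
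> 3. **Bid.** Let $X_i$ count the mistakes of $h_i$ on the first block. Set $w_i=\sqrt{X_i}+K\sqrt{d_i}$ and $b_i=\bar\epsilon-w_i^2/q$. Candidate $i$ *qualifies* if $b_i\ge\beta_i$.
> 4. **If some candidate qualifies,** the *winner* $\star$ is the qualified candidate with the largest bid, ties being broken by a fixed order. Take $h=h_\star$ and compute $U$ from the other blocks by Lemma 1, with $b=b_\star$.
> 5. **Otherwise,** set $\star=0$, $b_0=2/\sqrt q$ and $w_0=\sqrt{q(\bar\epsilon-b_0)}$. With probability $\ell_i=e^{-2d_i}/R^2$, take $h=h_i$ and compute $U$ from the other blocks by Lemma 2, with $\beta=\beta_i$. With the remaining probability, guess uniformly.
>
> **Output:** $h^{[u]}$ with $u=\big(1-\frac{\kappa w_\star}{qb_\star}\big)U$.

The number $\kappa$ is the code mass not yet in use, and it measures the reserve of accuracy. A new candidate $g$ releases the share $e^{-d_g}$ of this reserve. It does harm only if it wins and then falls short of its bid, which is much rarer.

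When all candidates are near chance, the reserve is itself tiny. Step 5 keeps it of order at least $\sum_i\ell_i\,\theta(h_i)^2/\beta_i$. Because the thresholds $\beta_i$ grow with $d_i$, the harm is bounded by a small multiple of the same quadratic form.

**Remark 3 (Other losses).** The proof uses only (1) and the fact that each example yields a Bernoulli variable of mean $1/m+\theta(h)$. Consider a loss $L(a,y)\in[0,1]$ whose functions $L(a,\cdot)$ span a finite dimensional affine space. Cost-sensitive classification and squared error on $[0,1]$ are examples.

Let $L_0$ be the average of an affine basis chosen among these functions. For a large enough integer $m$, each $L_0-(L(a,\cdot)-L_0)/(m-1)$ lies in the simplex of that basis, so it is the loss of a randomized action. This provides (1). A coin of bias $(1+L_0(y)-L(h(x),y))/m$ provides the Bernoulli variable. Theorem 1(i) thus holds for these losses, with additive cost $O(\sqrt{(1+d(s))/n})$.

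### 4.3 Optimality of the cost

A learner free of negative transfer that keeps up with $A$ on each configuration must also keep up with the best smaller configuration. This forces Kraft's inequality.

**Theorem 3 (Converse).** *Let $m=2$ and let $\mathcal S$ be a finite set of configurations. There are an input space, streams and an algorithm $A$ for which the following holds. Let $n\ge1$ and $\eta:\mathcal S\to(0,\frac14]$. If $B$ is free of negative transfer and $\epsilon_B(n,s)\le\epsilon_A(s)+\eta(s)$ for all $s\in\mathcal S$ and all $P$, then*

$$\sum_{s\in\mathcal S}e^{-16n\eta(s)^2}\le4.$$

Thus any cost $\eta$ attainable for all algorithms defines a code $d=16n\eta^2+\log4$. With this code, Theorem 1 attains the cost $O(\eta(s)+n^{-1/2})$ for all $s$ simultaneously.

### 4.4 Complexity of the conversion

The learner $B$ runs $A$ once for each $s\le N$ with $d(s)<\infty$, and evaluates each output on $O(n)$ examples. Part (i) of Theorem 1 holds for every code. The code only decides which configurations $B$ competes with, and hence its running time. In the first three rows below, each task supplies a single item, its whole dataset.

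| Configurations competed with | Code length | Runs of $A$ with $k$ tasks |
|---|---|---|
| The first $t$ tasks, for any $t$ | $2\log(t+2)$ | $k+1$ |
| Any subset of $k$ given tasks | $k\log2$ | $2^k$ |
| Any finite set $T$ of tasks | $\log2+2\sum_{t\in T}\log(t+1)$ | $2^k$ |
| $k$ given tasks, with sizes in a grid $\mathcal G$ | $O(k\log\log\bar N)$ | $(2+\log^2\bar N)^k$ at most |

Here $\bar N=16+\max_tN_t$ and $\mathcal G=\{0\}\cup\{\lfloor e^{\sqrt j}\rfloor:j\ge0\}$. The last code gives the length $2\log(r+1)$ to the $r$-th point of $\mathcal G$ and adds these lengths over the tasks.

## 5 Consequences for PCA-based MTL

**A fixed number of tasks.** We use the following result of [20, Section 4.2]. Take $k$ independent tasks, each a balanced two-class Gaussian mixture with identity covariance in $\mathbb R^p$. Let $p\to\infty$, with each $N_t/p$ tending to a positive limit. Assume that the Gram matrix of the class means converges and that the two means of task $t$ stay apart. Then the error of MTL-SPCA on task $t$ tends to a number $\epsilon_t^\star$ that depends only on these limits and is optimal over all choices of labels.

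**Corollary 1 (MTL-SPCA without negative transfer).** *For fixed $k$, there is a learner using $O(\log^{2k}\bar N)$ runs of MTL-SPCA per task such that:*

*(i) for independent i.i.d. tasks with arbitrary distributions, the expected error of every task is nonincreasing in the sample size of every task;*

*(ii) in the regime above, its error on task $t$ is at most $\epsilon_t^\star+o(1)$.*

**Increasing the number of tasks.** Now take $k$ source datasets with labels $\pm1$, and let $\hat\mu_t$ be the average of $yx$ over dataset $t$. Suppose the datasets in $T\subset\{1,\dots,k\}$ are available. Multiplying the labels of each by a free real number makes the SPCA direction range over $\operatorname{span}\{\hat\mu_t:t\in T\}$.

Let $\Pi_T$ be the projector on this span. Under Assumption 1, the best labels have error $\mathcal Q(\|\Pi_T\mu\|)$. *Naive SPCA* pools the datasets in $T$ with their labels unchanged.

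**Theorem 4 (Exact order of the cost for Gaussian targets).** *Let the learner hold $n$ examples of a target satisfying Assumption 1, independent of the sources.*

*(i) Some learner has error nonincreasing in $T$ and at most $\mathcal Q(\|\Pi_T\mu\|)+\sqrt{k/n}$, for all $\mu$ and all source datasets. It needs $O(pk^2)$ operations once the sample means are computed.*

*(ii) Let $2\le k\le2p$, and let the source datasets be large enough. Take any learner whose error is nonincreasing in $T$ whenever all tasks satisfy Assumption 1. For some such tasks and some $T$, its error exceeds that of naive SPCA by at least*

$$\frac16\min\Big\{1,\ \frac1{10}\sqrt{\lfloor k/2\rfloor/n}\Big\}.$$

By Theorem 1, the order $\sqrt{k/n}$ is also attainable for arbitrary algorithms and distributions. Negative transfer among $k$ tasks can therefore be removed at vanishing worst-case cost if and only if $k=o(n)$.

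**The computational cost of arbitrary distributions.** The learner of Theorem 4(i) is fast but relies on a Gaussian target. The learner of Theorem 1 needs no model but enumerates the subsets. The next reduction explains why both advantages are unlikely to be available together.

**Proposition 2.** *Suppose a polynomial-time learner is free of negative transfer. Suppose also that, for all distributions and all $T$, it is within $\eta$ of naive SPCA once $n\ge\mathrm{poly}(k,p,1/\eta)$. Then halfspaces with $J$-bit integer weights are agnostically learnable, improperly, in time $\mathrm{poly}(p,J,1/\eta)$.*

Improper agnostic learning of halfspaces is hard under standard complexity assumptions [11, 19].

## 6 Conclusion

Negative transfer can be removed exactly from any MTL classification algorithm, with no assumption on the data or on how the tasks are related. The worst-case cost is that of selecting among the available datasets, and it cannot be reduced beyond a constant factor.

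The guarantee concerns the expected error of a randomized learner. Our constant $C$ is large and depends on the number of classes, so Algorithm 1 is not meant for practical use as it stands. The sharp constant remains to be found.

# Supplementary material

## A Proofs for Section 3

**Proof of Proposition 1.** Draw $\mu$ uniformly on the sphere. Given all training data and the test point $x$, the posterior weight of the label $y$ is proportional to

$$\mathbb E_\mu e^{\mu^{\sf T}(n\hat\mu+yx)}=\mathbb E_\mu\cosh\big(\mu_1\|n\hat\mu+yx\|\big).$$

This is strictly increasing in the norm. The Bayes rule is therefore $\operatorname{sign}(\hat\mu^{\sf T}x)$, and ties have probability zero. A learner with no larger error on the sphere is also Bayes, so it agrees with this rule almost surely. ∎

For the two lemmas, put $\xi_j=\mathbf 1\{h(x_j)=y_j\}-1/m$. These variables are i.i.d., take the values $\bar\epsilon$ and $-1/m$, and have mean $\theta$.

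**Proof of Lemma 1.** We take $U=U_1U_2U_3$, each factor being computed on its own block of $q$ examples. Within a block, let $S_j=\xi_1+\dots+\xi_j$. Put $\mathcal E=\mathbb E(b-S_q/q)_+$.

The first factor is the average stake of a gambler who bets on $h$ until the winnings reach $qb$. Set $D_0=qb$ and

$$a_j=\min\{1,D_{j-1}/\bar\epsilon\},\qquad D_j=D_{j-1}-a_j\xi_j,\qquad U_1=\frac1q\sum_{j=1}^qa_j\in[0,1].$$

Once $D_j$ is zero it stays zero. Before that, a success replaces it by $(D_j-\bar\epsilon)_+$, and a failure increases it by at most $1/m$. By induction, $0\le D_j\le(qb-S_j)_+$. Since $a_j$ is independent of $\xi_j$,

$$\theta\,\mathbb EU_1=b-\mathbb ED_q/q\in[b-\mathcal E,\ b].\tag{2}$$

Let $\pi(\theta)=\mathbb P_\theta(S_q\ge\sqrt q)$. This is nondecreasing in $\theta$, and $\pi(0)\le1/m$ by Chebyshev's inequality. On the second and third blocks respectively, set

$$U_2=\frac{\mathbf 1\{S_q\ge\sqrt q\}-\pi(0)}{1-\pi(0)}\in\Big[-\frac1{m-1},1\Big],\qquad U_3=\mathbf 1\{S_q\ge\sqrt q\}.$$

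Then $\theta\,\mathbb EU_2\ge0$, so $0\le\rho\le|\theta|$. The Kullback–Leibler divergence between the laws of $\xi_j$ under $\theta$ and under $0$ is at most their $\chi^2$ divergence, hence at most $2m\theta^2$. Pinsker's inequality gives $|\mathbb EU_2|\le2\sqrt{mq}\,|\theta|$, so $\rho\le2\sqrt{mq}\,\theta^2$.

If $\theta<0$, Hoeffding's inequality gives $\rho\le|\theta|\pi(\theta)\le|\theta|e^{-2q\theta^2}\le b$. Also $b-\rho\le b\le\mathcal E$, by Jensen's inequality.

If $\theta\ge0$, then $\mathbb EU_2$ and $\mathbb EU_3$ lie in $[0,1]$. So (2) gives $\rho\le b$ and

$$b-\rho\le\mathcal E+b(1-\mathbb EU_2)+b(1-\mathbb EU_3)\le\mathcal E+3b(1-\pi(\theta)).$$

Finally, $1-\pi(\theta)\le\mathbb P(S_q/q<b/2)\le2\mathcal E/b$ by Markov's inequality. ∎

**Proof of Lemma 2.** Let $r=\lfloor(2m\beta)^{-2}\rfloor$. Then $4\le r\le q$ and $\frac1{4m\beta}\le\sqrt r\le\frac1{2m\beta}$. Let $S,S'$ be sums of the $\xi_j$ over two disjoint sets of $r$ examples. Let $Y$ be $S/\sqrt r$ clipped to $[-3,3]$, and put $\varphi(\theta)=\mathbb E_\theta Y$. Define

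$$U=\frac{Y-\varphi(0)}{6m}\,\mathbf 1\{|S'|\le2\sqrt r\},\qquad\text{so that}\qquad\psi=\frac{\theta\,(\varphi(\theta)-\varphi(0))}{6m}\,\mathbb P(|S'|\le2\sqrt r).$$

The derivative $\varphi'(\theta)$ is $r$ times the expected change of $Y$ when one trial turns from failure to success. This change lies in $[0,1/\sqrt r]$, so $0\le\varphi'\le\sqrt r$. Together with $|U|\le1/m$, this gives $0\le\psi\le\min\{|\theta|,\theta^2/\beta\}$.

The change equals $1/\sqrt r$ when the sum of the other $r-1$ terms has modulus at most $2\sqrt r$. If $|\theta|\le1/\sqrt r$, this event has probability at least $3/4$ by Chebyshev's inequality, and so does $\{|S'|\le2\sqrt r\}$. Hence, for $|\theta|\le2m\beta$,

$$\psi\ge\frac9{16}\cdot\frac{\sqrt r\,\theta^2}{6m}\ge\frac{\theta^2}{48m^2\beta}.$$

For any $\theta$, with $a=\sqrt r\,|\theta|$, Hoeffding's inequality gives

$$\psi\le\frac{a\,e^{-2(a-2)_+^2}}{m\sqrt r}\le\frac3{m\sqrt r}\le12\beta.\qquad∎$$

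## B Proof of Theorem 2

### B.1 Notation and estimates

Fix $q$. In this section $I$ is the family left after Step 2, assumed nonempty, and $\theta_i=\theta(h_i)$. Thus $d_i\ge1$, $\sum_ie^{-d_i}\le1$ and $\beta_i\le1/(4m)\le1/8$. By (1), Step 1 ensures that

$$\text{for each }i\in I\text{ there is }i'\in I\text{ with }d_{i'}=d_i\text{ and }\theta_{i'}\ge|\theta_i|/m.\tag{3}$$

Put $\delta_i=e^{-Kd_i}$. We impose finitely many conditions on $K$, each of the form $K\ge K_0(m)$. In particular we require $R^2\ge4m$ and

$$\delta_i\le\frac{e^{-2d_i}}{100\,m^2R^3\sqrt{d_i}}\qquad\text{for all }d_i\ge1.\tag{4}$$

The letter $c$ denotes absolute constants.

**Concentration.** Let $z_i=\sqrt{q\,\epsilon(h_i)}\le\sqrt q$ and $\zeta_i=\sqrt{X_i}-z_i$. Okamoto's inequality [16] states that

$$\mathbb P(\zeta_i\ge a)\le e^{-a^2},\qquad\mathbb P(\zeta_i\le-a)\le e^{-a^2}\qquad(a\ge0).\tag{5}$$

It follows from Chernoff's bound and $\mathrm{kl}(u\|v)\ge(\sqrt u-\sqrt v)^2$.

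With $\hat\theta_i=\bar\epsilon-X_i/q$, we have $\hat\theta_i-0.03\beta_i\le b_i\le\hat\theta_i$, because $K\sqrt{d_i/q}=\beta_i/100$. Call $i$ *strong* if $\theta_i\ge2\beta_i$. By Hoeffding's inequality, a strong candidate qualifies with probability at least $3/4$. For the same reason, for any two indices $g,i$,

$$\theta_g\le\beta_i/2\quad\Longrightarrow\quad\mathbb P(b_g\ge\beta_i)\le e^{-R^2d_i/2}\le\delta_i^2.\tag{6}$$

**The value of Step 5.** Let

$$F=\sum_{i\in I}\ell_i\,\psi(\theta_i,\beta_i),\qquad W=\sum_{i\in I}\frac{e^{-2d_i}\theta_i^2}{\sqrt{d_i}}.$$

Lemma 2 gives $F\le12\sum_i\ell_i\beta_i\le1/\sqrt q$. Lemma 2 and (4) also give

$$F\le\frac{\sqrt q\,W}{R^3},\qquad\sum_{i\in I}\delta_i\theta_i^2\le\frac W{100\,m^2R^3}.\tag{7}$$

If no candidate is strong, then (3) gives $|\theta_i|\le2m\beta_i$ for all $i$. In that case

$$F\ge\frac{\sqrt q\,W}{48\,m^2R^3}.\tag{8}$$

**The expected advantage.** For qualified $i$, define the fraction of the bid that is delivered and the shortfall by

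$$f_i=\rho(\theta_i,b_i)/b_i\in[0,1],\qquad\Delta_i=b_i(1-f_i).$$

Set $\Delta_i=0$ if $i$ does not qualify, and set $f_0=F/b_0\le1/2$. Let

$$V_\kappa(b)=b-\kappa\sqrt{(\bar\epsilon-b)/q}.$$

On $[b_0,\bar\epsilon]$ this function is increasing and lies between $b/2$ and $b$. The factor multiplying $U$ in the output is $V_\kappa(b_\star)/b_\star$, so the output is well defined. Conditioning on the first block, its expected advantage is exactly

$$G=\mathbb E\big[V_\kappa(b_\star)f_\star\big]=\mathbb E\big[(b_\star-\kappa w_\star/q)f_\star\big]\ge0.\tag{9}$$

An empty family gives $G=0$, so comparisons with it are immediate. Finally, put

$$Z=\min_{i\in I}\Big(z_i+\tfrac K2\sqrt{d_i}\Big)\ge1,\qquad\Omega=\Big\{w_i\ge z_i+\tfrac K2\sqrt{d_i}\ \text{ for all }i\in I\Big\}.$$

**Lemma 3.** *For $K$ large enough:*

*(a) $\|\Delta_i\|_2\le(1+z_i)\,\delta_i^{17}/q$;*

*(b) $\mathbb P(\Omega)\ge3/4$, and on $\Omega$ every qualified candidate has $f_i\ge1/2$;*

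*(c) $\mathbb E[\Delta_i\mathbf 1\{\star=i\}]\le\delta_iZ/q$.*

*Proof.* Let $\tilde X=(z_i+\tilde\zeta)^2$ be an independent copy of $X_i$. Lemma 1 gives

$$\Delta_i\le\frac7q\,\mathbb E\big[(\tilde X-w_i^2)_+\,\big|\,X_i\big].\tag{10}$$

(a) Let $Y=\max\{|\zeta_i|,|\tilde\zeta|\}$. If $\tilde X>w_i^2$, then $Y\ge\frac K2\sqrt{d_i}\ge1$ and

$$\tilde X-w_i^2\le\tilde X-X_i\le4(1+z_i)Y^2.$$

By (5), $\mathbb E[Y^4e^{Y^2/2}]\le c$. Jensen's inequality in (10) then gives $\|\Delta_i\|_2\le c(1+z_i)e^{-K^2d_i/16}/q$, which suffices for large $K$.

(b) By (5), $\mathbb P(\Omega^c)\le\sum_ie^{-K^2d_i/4}\le1/4$. On $\Omega$,

$$(\tilde X-w_i^2)_+\le(\tilde X-z_i^2)\mathbf 1\{\tilde\zeta\ge K/2\}\le2(1+z_i)\,\tilde\zeta^2\,\mathbf 1\{\tilde\zeta\ge K/2\}.$$

So (10) gives $\Delta_i\le ce^{-K^2/8}/\sqrt q\le b_i/2$ for qualified $i$.

(c) If $z_i\le10Z$, this follows from (a). Otherwise let $j$ attain $Z$, so that $w_j\le2Z+\zeta_j\le z_i/5+\zeta_j$. If $w_j\le z_i/2$, then $b_j\ge\bar\epsilon-1/4\ge\beta_j$, and $j$ qualifies. Hence $i$ can win only if $w_j>z_i/2$ or $w_i\le z_i/2$. By (5), this has probability at most $2e^{-0.09z_i^2}$. The Cauchy–Schwarz inequality and (a) bound the expectation by $c\,\delta_i^{17}/q$. ∎

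### B.2 Adding candidates

Let $I\subset I'$ be two such families, with the same $q$. Run both with the same counts $X_i$, and use primes for quantities attached to $I'$. Write $\star'$ for the index selected in $I'$, and $f'$ for its delivered fraction.

Let $\tilde f=f_\star$ if $\star\ne0$, and $\tilde f=f_0'$ otherwise. Since $F\le F'$, we have $G\le\mathbb E[V_\kappa(b_\star)\tilde f]$.

If $\star'\notin I'\setminus I$, then $\star'=\star$ and $f'=\tilde f$. If $\star'=g\in I'\setminus I$, then $b_\star\le b_g$, and

$$V_\kappa(b_\star)\tilde f-V_\kappa(b_g)f_g\le V_\kappa(b_g)(\tilde f-f_g)\le b_g\tilde f(1-f_g)=\tilde f\Delta_g.$$

Moreover $\kappa-\kappa'=\sum_{g\in I'\setminus I}e^{-d_g}$. So (9) yields

$$G'-G\ge\sum_{g\in I'\setminus I}\big(e^{-d_g}\Gamma-H_g\big),\tag{11}$$

where

$$\Gamma=\frac{\mathbb E[w_{\star'}f']}q,\qquad H_g=\mathbb E\big[\tilde f\Delta_g\mathbf 1\{\star'=g\}\big].$$

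By (4), $\delta_g\le e^{-d_g}/16$. It is therefore enough to show that $H_g\le16\,\delta_g\Gamma$.

**Case 1: $I'$ contains a strong candidate.** With probability at least $1/2$, that candidate qualifies and $\Omega'$ holds. Then $w_{\star'}\ge Z'$ and $f'\ge1/2$. Hence $\Gamma\ge Z'/(4q)$, and Lemma 3(c) gives $H_g\le\delta_gZ'/q\le4\delta_g\Gamma$.

**Case 2: $I'$ contains no strong candidate.** Every $\theta_i$ is below $1/4$, so $z_i\ge\sqrt q/2$. Also $w_0\ge\sqrt q/2$. On $\Omega'$ we thus have $w_{\star'}\ge\sqrt q/2$ and $f'\ge f_0'=\sqrt q\,F'/2$. Hence $\Gamma\ge F'/8$.

If $i$ wins in $I$ and $g$ wins in $I'$, then $b_g\ge b_i\ge\beta_i$. In that case Lemma 1 gives $\tilde f\le2\sqrt{mq}\,\theta_i^2/\beta_i\le q\theta_i^2$. Therefore

$$H_g\le f_0'\,\mathbb E\Delta_g+\sum_{i\in I}q\theta_i^2\,\mathbb E\big[\Delta_g\mathbf 1\{b_g\ge\beta_i\}\big].\tag{12}$$

By Lemma 3(a), $\|\Delta_g\|_2\le2\delta_g^{17}/\sqrt q$. The first term of (12) is thus at most $\delta_gF'$. For the others, we claim that

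$$\mathbb E\big[\Delta_g\mathbf 1\{b_g\ge\beta_i\}\big]\le2\delta_g\delta_i/\sqrt q.$$

If $d_i\le16d_g$, this holds because $\delta_g^{16}\le\delta_i$. If $d_i>16d_g$, then $\theta_g<2\beta_g<\beta_i/2$, and the claim follows from (6) and the Cauchy–Schwarz inequality. No independence between candidates is used.

By (7) and (8) applied to $I'$, the sum in (12) is at most $2\delta_g\sqrt q\sum_i\delta_i\theta_i^2\le\delta_gF'$. Hence $H_g\le2\delta_gF'\le16\,\delta_g\Gamma$.

In both cases $G'\ge G$.

### B.3 Accuracy

Let $j$ be strong, and put $v=b_j-w_j/q$. A winner $i$ contributes at least $V_\kappa(b_i)-\Delta_i$ to (9). So Lemma 3(c) gives

$$G\ge\mathbb E\big[v\,\mathbf 1\{j\text{ qualifies}\}\big]-Z/q.$$

If $j$ does not qualify, then $v<\beta_j\le\theta_j/2$. Hence, in all cases,

$$v\,\mathbf 1\{j\text{ qualifies}\}\ge\theta_j-2(\theta_j-v)_+.$$

With $Y=(\zeta_j)_++K\sqrt{d_j}+\frac12$, we have

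$$q(\theta_j-v)=w_j^2+w_j-z_j^2\le2z_jY+Y^2.$$

By (5), $\|Y\|_2\le1.1K\sqrt{d_j}$. Using also $Z\le z_j+\frac K2\sqrt{d_j}$, we obtain $q(\theta_j-G)\le6Kz_j\sqrt{d_j}+9K^2d_j$. Thus, for strong $j$,

$$G\ \ge\ \bar\epsilon-\Big(\sqrt{\epsilon(h_j)}+3K\sqrt{d_j/q}\Big)^2\ \ge\ \theta_j-\beta_j\ \ge\ \theta_j/2.\tag{13}$$

If $j$ is kept but is not strong, then $\epsilon(h_j)\ge1/4$. Since $G\ge0$, the error of the output is at most

$$\bar\epsilon\le\epsilon(h_j)+2\beta_j\le\Big(\sqrt{\epsilon(h_j)}+2\beta_j\Big)^2.$$

If $j$ was deleted, then $4m\beta_j>1$. So every candidate satisfies

$$\sqrt{\bar\epsilon-G}\le\sqrt{\epsilon(h_j)}+4mR\sqrt{d_j/q}.$$

Recall that $q>n/(4\Lambda)$ and that Step 1 added one to each code length. The oracle inequality follows with $C=8mR\sqrt\Lambda$. It is trivial for $n<4$.

### B.4 Adding target examples

The output law depends on $n$ only through $q$, so it suffices to compare $q$ with $q'=\Lambda q$. Every candidate kept at $q$ is kept at $q'$. By B.2, we may use the same family $I$ at both sizes. Primes now refer to $q'$, so $\beta_i'=\beta_i/\sqrt\Lambda$ and $W'=W$.

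**Case 1: some $i$ has $\theta_i>\beta_i/2$.** Let $b^\circ=\bar\epsilon-Z^2/q$. For this $i$ we have $b^\circ\ge\theta_i-\beta_i/50\ge b_0$. Consequently

$$(b_\star-b^\circ)_+\le\sum_{g\in I}\frac{(Z^2-w_g^2)_+}q\le\frac{2Z}q\sum_{g\in I}\Big(-\zeta_g-\tfrac K2\sqrt{d_g}\Big)_+.$$

By (5), the last sum has expectation at most $1/2$. So $G\le\mathbb Eb_\star\le b^\circ+Z/q$.

Let $j$ attain $Z$. Since $b^\circ\ge0$, we have $\sqrt{\bar\epsilon}-\sqrt{\epsilon(h_j)}\ge\beta_j/200$. Therefore $\theta_j\ge\beta_j/300\ge2\beta_j'$, and $j$ is strong at $q'$. By (13),

$$G'\ge\bar\epsilon-\frac{\big(z_j+3K\sqrt{d_j/\Lambda}\big)^2}q\ge\bar\epsilon-\frac{(Z-1)^2}q\ge b^\circ+\frac Zq\ge G.$$

**Case 2: every $i$ has $\theta_i\le\beta_i/2$.** By (6), candidate $i$ qualifies at $q$ with probability at most $\delta_i$. Hence

$$G\le F+\sum_i\delta_i\sup_b\rho(\theta_i,b).$$

Let $\tau=\max_i|\theta_i|/\sqrt{d_i}$. Lemmas 1 and 2, with (4) and (7), give the two bounds

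$$G\le\sum_i(\ell_i+\delta_i)|\theta_i|\le\frac{2\tau}{R^2}\le\frac\tau{2m},\qquad G\le\frac{2\sqrt q\,W}{R^3}.$$

Suppose some candidate is strong at $q'$. Then so is the maximizer $j$ of $\theta_i/\sqrt{d_i}$. By (3), $\theta_j\ge\tau/m$, and (13) gives $G'\ge\tau/(2m)\ge G$.

Suppose instead that none is strong at $q'$. On $\Omega'$, the integrand of (9) is at least $b_0'f_0'/2=F'/2$. By (8),

$$G'\ge\frac38F'\ge\frac{\sqrt{\Lambda q}\,W}{128\,m^2R^3}\ge\frac{2\sqrt q\,W}{R^3}\ge G.$$

This completes the proof of Theorem 2. ∎

## C Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Let $B$ apply Algorithm 1 to the finite family $\{h_s:s\le N,\ d(s)<\infty\}$, with an independent random seed for each run of $A$. Condition on all streams and seeds. The classifiers $h_s$ are then fixed, the family grows with $N$, and the validation sample is still i.i.d. from $P$. So Theorem 2 applies. Taking expectations gives (i), and Minkowski's inequality gives (ii). ∎

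**Proof of Theorem 3.** Let the streams be constant, and let $x$ be uniform on $\{\pm1\}^{\mathcal S}$. On configuration $s\in\mathcal S$, let $A$ return $h_s(x)=x_s$. Put $\gamma_s=4\eta(s)\le1$. Let $P_s$ have $\mathbb E[y|x]=\gamma_sx_s$, and let $P_\circ$ have $\mathbb E[y|x]=0$.

Choose $N$ above every $s\in\mathcal S$. Let $\phi(x)\in[-1,1]$ be the mean prediction of $B$ at $(n,N)$, given the validation sample. Put $c_s=\mathbb E_x[\phi(x)x_s]$. Under $P_s$,

$$\frac{1-\gamma_s\mathbb E_sc_s}2=\epsilon_B(n,N)\le\epsilon_B(n,s)\le\frac{1-\gamma_s}2+\frac{\gamma_s}4,$$

so $\mathbb E_sc_s\ge1/2$. The likelihood ratio of $P_s^n$ to $P_\circ^n$ has second moment $(1+\gamma_s^2)^n$. The Cauchy–Schwarz inequality gives $1/4\le e^{n\gamma_s^2}\,\mathbb E_\circ c_s^2$. Bessel's inequality gives $\sum_sc_s^2\le1$. Summing over $s$ finishes the proof. ∎

## D Proofs for Section 5

**Proof of Corollary 1.** In each task, reserve for validation the examples whose position is a perfect square. Apply Theorem 1 to MTL-SPCA on the remaining examples, with the grid code of Section 4.4. On configurations where MTL-SPCA is undefined, let it guess uniformly. Part (i) is Remark 2.

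For (ii), let $s$ be the largest available configuration on the grid. Ratios of consecutive grid points tend to one, so $s_t/N_t\to1$ for each $t$. The class proportions tend to $1/2$. The quoted result of [20], applied conditionally on the labels, gives $\epsilon_A(s)\to\epsilon_t^\star$. Finally, $n$ is of order $\sqrt p$ and $d(s)=O(\log\log p)$, so the cost vanishes. ∎

**Proof of Theorem 4(i).** Let $r\le k$ be the rank of $\Pi_T$, and let $g,g'$ be independent $\mathcal N(0,I_{k-r})$ vectors. With $\hat\mu$ computed from the $n$ target examples, predict

$$\operatorname{sign}\big(\hat\mu^{\sf T}\Pi_Tx+g^{\sf T}g'/\sqrt n\big).$$

In other words, missing tasks are replaced by coordinates of pure noise. The error is $e_k(\|\Pi_T\mu\|)$, where $e_k(a)$ is the error of single-task SPCA in dimension $k$ with a mean of norm $a$.

The norm $\|\Pi_T\mu\|$ increases with $T$, so we must show that $e_k$ is nonincreasing. Let $a'<a$ and $\lambda=a'/a$. Replace every training and test point $x$ by $\lambda x+\sqrt{1-\lambda^2}\,\omega$, with fresh standard Gaussian noise $\omega$, and then run SPCA. This rule has error $e_k(a')$ on the sphere of radius $a$. Proposition 1 gives $e_k(a)\le e_k(a')$.

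For a mean $\nu\in\mathbb R^k$ of norm $a$, with sample mean $\hat\nu$, we have $a-\nu^{\sf T}\hat\nu/\|\hat\nu\|\le2\|\hat\nu-\nu\|$. The function $\mathcal Q$ is $(2\pi)^{-1/2}$-Lipschitz, so $e_k(a)\le\mathcal Q(a)+\sqrt{k/n}$. Orthonormalizing the $\hat\mu_t$ takes $O(pk^2)$ operations. ∎

**Proof of Theorem 4(ii).** Set

$$r=\lfloor k/2\rfloor,\qquad\gamma=\min\Big\{1,\tfrac1{10}\sqrt{r/n}\Big\},\qquad a=\gamma/\sqrt r.$$

Give $2r$ sources the means $\pm e_1,\dots,\pm e_r$, where the $e_j$ are canonical basis vectors, and give any remaining source the mean zero. For $\sigma\in\{\pm1\}^r$, let the target mean be $a\sum_j\sigma_je_j$. Let $T_\sigma$ consist of the sources with means $\sigma_je_j$.

As the common size of the sources grows, the error of naive SPCA on $T_\sigma$ tends to $\mathcal Q(\gamma)\le\frac12-0.34\gamma$. For large sizes it is therefore at most $\frac12-\frac\gamma3$.

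Now give the learner all sources and draw $\sigma$ uniformly. The sources carry no information on $\sigma$. Given the target sample, the $\sigma_j$ are independent with means $t_j=\tanh(na\hat\mu_j)$. Since $na^2\le1$,

$$\mathbb Et_j^2\le n^2a^4+na^2\le2na^2.$$

Given also the test label, the coordinates of the test point are independent. For $j\le r$, coordinate $j$ has $\chi^2$ divergence

$$\cosh(a^2)-1+t_j^2\sinh(a^2)\le a^4+2a^2t_j^2$$

from $\mathcal N(0,1)$, and the other coordinates are standard Gaussian. So each of the two conditional laws of the test point has expected Kullback–Leibler divergence at most $5rna^4$ from $\mathcal N(0,I_p)$.

The advantage of any rule is at most half the total variation distance between these two laws. By the triangle, Pinsker and Jensen inequalities, its expectation is at most

$$\sqrt{5rna^4/2}=\gamma^2\sqrt{5n/(2r)}\le\gamma/6.$$

Thus, for some $\sigma$, the error with all sources is at least $\frac12-\frac\gamma6$. By monotonicity, so is the error with $T_\sigma$. The gap to naive SPCA is at least $\gamma/6$. ∎

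**Proof of Proposition 2.** Create $k=2pJ$ sources, each consisting of one example $(\pm2^ie_j,+1)$, with $0\le i<J$ and $j\le p$. Every integer vector $v$ with $\max_j|v_j|<2^J$ is the sum of a subset of these points. On that subset, naive SPCA is $\operatorname{sign}(v^{\sf T}x)$.

Run the learner on all $k$ sources and on a sample from an arbitrary $P$. Its error is no larger than on any subset. It is therefore within $\eta$ of the error of the best such halfspace. ∎
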